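\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}

\begin{document}

\title[Optimal deviation inequalities for light-tailed entries]{Optimal Deviation Inequalities for Structured Random Matrices with Light-Tailed Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{deviation inequality, spectral norm, Seginer's inequality, comparison of weak and strong moments}

\begin{abstract}
Let $X=(b_{ij}\xi_{ij})$ be a symmetric matrix built from independent centered $\alpha$-exponential variables, $2<\alpha\le\infty$. We show that the upper deviation bound $\exp(-ct^{\alpha})$ for $\|X\|$, stated by Dai and Su for all $\alpha>0$, fails in this range. Uniformly over the coefficients, the best tail exponent is $2$ in units of the largest coefficient and $\min(\alpha,4)$ in units of the largest row norm. For i.i.d.\ variables (symmetric with Weibull-type tails if $\alpha<4$) we also find the best constant in the exponent. As an application, we show that the best constant in Seginer's $(\log n)^{1/4}$ bound for $n\times n$ Rademacher matrices converges to an explicit number, approximately $1.0977$.
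\end{abstract}

\maketitle

\section{Introduction and Main Results}

The extreme eigenvalues of Wigner matrices are understood in great detail. Less is known when the entries have different sizes. A structured random matrix is an $n\times n$ symmetric matrix $X=(b_{ij}\xi_{ij})$, where the variables $\xi_{ij}$, $i\le j$, are independent and centered, and the profile $b=(b_{ij})\neq0$ is deterministic and nonnegative. Its spectral norm is usually estimated through
\[
\sigma:=\max_i\Big(\sum_j b_{ij}^2\Big)^{1/2},\qquad \sigma_*:=\max_{i,j}b_{ij}.
\]
We begin by recalling the relevant estimates.

For subgaussian variables, Bandeira and van Handel \cite[Corollary 3.3]{BvH} proved that
\begin{equation}\label{eq:BvH}
\E\|X\|\lesssim\sigma+\sigma_*\sqrt{\log n},
\end{equation}
with a constant depending on the subgaussian constant. In the Gaussian case Lata{\l}a, van Handel and Youssef \cite{LvHY} found the order of $\E\|X\|$ for every profile. Lighter tails behave differently. For Rademacher variables, Seginer \cite{Seginer} showed that
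\begin{equation}\label{eq:Seginer}
\E\|X\|\lesssim\sigma(\log n)^{1/4}\qquad(n\ge2),
\end{equation}
and that block diagonal matrices attain this order. Finer estimates for such entries are due to Lata{\l}a and \'Swi\k{a}tkowski \cite{LSw}, Lata{\l}a \cite{Latala} and Meller \cite{Meller}; see also the recent preprint \cite{Two}. These estimates hold up to multiplicative factors.

Call a centered variable $\xi$ \emph{$\alpha$-exponential} with parameters $\theta_1,\theta_2>0$ if
\[
\theta_1p^{1/\alpha}\le(\E|\xi|^p)^{1/p}\le\theta_2p^{1/\alpha},\qquad p\ge1.
\]
We allow $\alpha=\infty$, which is the case of bounded variables. For such entries and every finite $\alpha>0$, Dai and Su \cite[Theorem 1.1]{DS} state that
\begin{equation}\label{eq:DS}
\PP\{\|X\|\ge C_1\E\|X\|+t\sigma_*\}\le C_2\exp(-ct^\alpha),\qquad t\ge0,
\end{equation}
together with a lower bound of the same form. This settles the order of the tail when $\alpha\le2$.

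For $\alpha>2$, however, \eqref{eq:DS} is false. Take $b_{ij}=1$, so that $\E\|X\|\lesssim\sqrt n$. Each entry exceeds a constant $c'>0$ with probability at least $c'$. Hence $\PP\{\|X\|\ge c'n\}\ge e^{-Cn^2}$, whereas \eqref{eq:DS} would give the bound $C_2e^{-c''n^\alpha}$ for large $n$. (The proof in \cite{DS} bounds the weak moments by $Cp^{1/\alpha}\sigma_*$, which requires $\alpha\le2$.)

In this paper we determine how much can be gained from tails lighter than Gaussian. Throughout,
\[
2<\alpha\le\infty,\qquad \gamma:=\min(\alpha,4).
\]
Our first result is the optimal replacement for \eqref{eq:DS} in terms of $\sigma$ and $\sigma_*$.

\begin{mytheo}\label{thm:order}
Let the $\xi_{ij}$ be independent and $\alpha$-exponential with parameters $\theta_1,\theta_2$, where $2<\alpha\le\infty$. Put
\[
\varphi(t):=\max\Big\{\Big(\frac t{\sigma_*}\Big)^2,\ \Big(\frac{\sigma}{\sigma_*}\Big)^{4-\gamma}\Big(\frac t\sigma\Big)^{\gamma}\Big\}.
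\]
\begin{itemize}
\item[(a)] For every profile and every $t\ge0$,
\[
\PP\{\|X\|\ge C\E\|X\|+t\}\le C\exp(-c\varphi(t)).
\]
\item[(b)] For every integer $d\ge1$ and every $t\ge\sqrt d$ there is a profile with $\sigma_*=1$ and $\sigma=\sqrt d$ such that
\[
\E\|X\|\le C\sigma,\qquad \PP\{\|X\|\ge t\}\ge\exp(-C\varphi(t)).
\]
\end{itemize}
The constants depend only on $\alpha,\theta_1,\theta_2$.
\end{mytheo}

Thus the best exponent is $2$ in units of $\sigma_*$ (take $t=d$), and it is $\min(\alpha,4)$ in units of $\sigma$ (take $d=1$). The obstruction at $4$ is the one behind Seginer's example: a $k\times k$ block with coefficients $k^{-1/2}$ has $\sigma=1$, but its norm is of order $\sqrt k$ with probability at least $e^{-Ck^2}$.

Theorem \ref{thm:order} follows quickly from known moment estimates. Our main goal is to find the exact constant in the exponent. Let the $\xi_{ij}$ be copies of one variable $\xi$, and write
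\[
\Lambda(\lambda):=\log\E e^{\lambda\xi},\qquad \Lambda^*(a):=\sup_{\lambda\in\mathbb R}\{\lambda a-\Lambda(\lambda)\},
\]
\[
R(u):=\max\Big\{\|(b_{ij}a_{ij})\|:\ (a_{ij})\text{ symmetric},\ \sum_{i\le j}\Lambda^*(a_{ij})\le u\Big\}.
\]
The key step is the following deviation inequality, whose leading constant is arbitrarily close to one.

\begin{mytheo}\label{thm:profile}
Let the $\xi_{ij}$ be independent copies of an $\alpha$-exponential variable $\xi$, $2<\alpha\le\infty$. For every profile, every $\varepsilon\in(0,1/2]$ and every $u\ge2$,
\begin{align}
\PP\big\{\|X\|>(1+\varepsilon)R(u)+C\varepsilon^{-1/2}\E\|X\|\big\}&\le9e^{-u},\label{eq:free}\\
\PP\big\{\|X\|>(1+\varepsilon)R(u)+C\varepsilon^{-1/2}\sigma(\log u)^{3/2}\big\}&\le Cne^{-u}.\label{eq:local}
\end{align}
If moreover $\sup\Lambda''<\infty$, which holds for every bounded $\xi$, then
\begin{equation}\label{eq:lower}
\PP\big\{\|X\|\ge(1-\varepsilon)R(u)-C\varepsilon^{-1/2}\sigma_*\big\}\ge\tfrac14e^{-u}.
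\end{equation}
Here $C$ depends only on the law of $\xi$.
\end{mytheo}

Optimizing over the profile leads to the constant
\begin{equation}\label{eq:kappa}
\kappa:=\begin{cases}
\displaystyle\min_{k=1,2,\dots}\ k\big(1+(k-1)2^{2/(\alpha-2)}\big)^{1-\alpha/2},&2<\alpha<4,\\[2mm]
\displaystyle\frac12\inf_{a\ne0}\frac{\Lambda^*(a)}{a^4},&4\le\alpha\le\infty.
\end{cases}
\end{equation}

\begin{mytheo}\label{thm:sharp}
Let the $\xi_{ij}$ be independent copies of an $\alpha$-exponential variable $\xi$, $2<\alpha\le\infty$. If $\alpha<4$, assume also that $\xi$ is symmetric and that $-t^{-\alpha}\log\PP\{|\xi|>t\}\to1$ as $t\to\infty$. Then $0<\kappa<\infty$, and for each $\varepsilon\in(0,\kappa)$ there is a constant $C$, depending only on $\varepsilon$ and the law of $\xi$, with the following properties.
\begin{itemize}
\item[(a)] For every profile and every $t\ge0$,
\begin{align*}
\PP\{\|X\|\ge C\E\|X\|+t\sigma\}&\le Ce^{-(\kappa-\varepsilon)t^\gamma},\\
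\PP\{\|X\|\ge t\sigma\}&\le Cne^{-(\kappa-\varepsilon)t^\gamma}.
\end{align*}
\item[(b)] For every $t\ge C$ there is a profile of size $n\le Ct^2$ with $\sigma=1$, $\E\|X\|\le C$ and
\[
\PP\{\|X\|\ge t\}\ge e^{-(\kappa+\varepsilon)t^\gamma}.
\]
\end{itemize}
In particular, $\kappa$ cannot be increased in either inequality of \textup{(a)}.
\end{mytheo}

In Section \ref{sec:app} we deduce, under the same assumptions, that the supremum of $\E\|X\|/\sigma$ over $n\times n$ profiles is $(1+o(1))(\kappa^{-1}\log n)^{1/\gamma}$. This identifies the asymptotically best constant in \eqref{eq:Seginer}. To our knowledge, only the order of growth was known.

\begin{myrem}
The quantity $R(u)$ is the mean-field approximation of nonlinear large deviation theory \cite{CD,Augeri2}, and \eqref{eq:free} is a bound of that type. It gives the first-order term only when $R(u)\gg\E\|X\|$, so it cannot be used to compute $\E\|X\|$. That is the purpose of \eqref{eq:local}. Compared with the bounds of \cite{Latala,Meller}, its additive error can be larger, but it loses no constant factor in the main term. Its proof uses the counting of connected sets from Bilu and Linial \cite{BL}, which also underlies \cite{Latala}, and a clustering of bad events in the spirit of Beck \cite{Beck}. In the Gaussian setting, extremal properties of block diagonal profiles were proved by Brailovskaya and van Handel \cite{BrvH} by a different method.
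\end{myrem}

\section{Preliminaries}

\subsection{Notations}
Constants $C,c>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,\theta_1,\theta_2$. In the i.i.d.\ case they may depend on the law of $\xi$. We write $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|_{L_p}$ for the norm of a random variable, and $b\circ a=(b_{ij}a_{ij})$.

A symmetric matrix $a$ is identified with the vector $(a_{ij})_{i\le j}$. For a unit vector $x\in\mathbb R^n$ put $\tau_{ii}(x)=b_{ii}x_i^2$ and $\tau_{ij}(x)=2b_{ij}x_ix_j$ for $i<j$. Let $T$ be the set of all vectors $\pm\tau(x)$, and let $S_\tau:=\sum_{i\le j}\tau_{ij}\xi_{ij}$. Then
\begin{equation}\label{eq:T}
\|b\circ a\|=\max_{\tau\in T}\langle\tau,a\rangle,\qquad \|X\|=\max_{\tau\in T}S_\tau,\qquad \max_{\tau\in T}\|\tau\|_2\le\sqrt2\,\sigma_*.
\end{equation}

\subsection{Tails and Moments}
\begin{mylem}[\cite{GK,Hitczenko}]\label{lem:GK}
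For independent $\alpha$-exponential variables, $2<\alpha\le\infty$, every vector $\tau$ and every $p\ge2$,
\[
\|S_\tau\|_{L_p}\asymp\max\big\{\langle\tau,a\rangle:\ \|a\|_2\le p^{1/2},\ \|a\|_\alpha\le p^{1/\alpha}\big\}.
\]
\end{mylem}

The cited papers cover symmetric Weibull and Rademacher variables. The general case follows by symmetrization and contraction; see \cite[Lemmas 4.6 and 4.7]{LvHY}. The lemma and the Paley--Zygmund inequality give, for $p\ge q\ge2$,
\begin{equation}\label{eq:reg}
\|S_\tau\|_{L_p}\lesssim(p/q)^{1/2}\|S_\tau\|_{L_q},\qquad
\PP\big\{|S_\tau|\ge\tfrac12\|S_\tau\|_{L_p}\big\}\ge e^{-Cp}.
\end{equation}

Our variables are subgaussian, so $\Lambda(\lambda)\le C\lambda^2$. Moreover, if $\psi(a)=A|a|^r$ with $A>0$ and $r>1$, then Young's inequality gives $\Lambda\le\psi^*+\log\E e^{\psi(\xi)}$. Taking Legendre transforms, we obtain
\begin{equation}\label{eq:Lstar}
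\Lambda^*(a)\ge ca^2,\qquad \Lambda^*(a)\ge A|a|^r-\log\E e^{A|\xi|^r}.
\end{equation}
Since $\Lambda^*$ is convex and $\Lambda^*(0)=0$, we also have
\begin{equation}\label{eq:homog}
R(\rho u)\le\rho R(u),\qquad\rho\ge1.
\end{equation}

We need the following form of the Chernoff bound.

\begin{mylem}\label{lem:Chernoff}
In the i.i.d.\ case, $\PP\{S_\tau>R(u)\}\le e^{-u}$ for all $\tau\in T$ and $u>0$.
\end{mylem}

\begin{proof}
The function $r(v):=\max\{\langle\tau,a\rangle:\sum\Lambda^*(a_{ij})\le v\}$ is concave and nondecreasing, and $r\le R$. By convex duality, for $\lambda>0$,
\[
\log\E e^{\lambda S_\tau}=\sup_a\Big\{\lambda\langle\tau,a\rangle-\sum_{i\le j}\Lambda^*(a_{ij})\Big\}\le\sup_{v\ge0}\{\lambda r(v)-v\}.
\]
Choose $\rho\ge0$ with $r(v)\le r(u)+\rho(v-u)$ for all $v\ge0$. If $\rho>0$, take $\lambda=1/\rho$. The right side is then at most $\lambda r(u)-u$, and Markov's inequality applies. If $\rho=0$, letting $\lambda\to\infty$ shows that $S_\tau\le r(u)$ almost surely.
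\end{proof}

\subsection{Comparison of Weak and Strong Moments}
The next two results hold for independent centered variables with regularly growing moments. We state them for $\alpha$-exponential variables, $2<\alpha\le\infty$.

\begin{mylem}[Theorem 1.1 in \cite{LSt}]\label{lem:LS}
For every nonempty set $V$ of coefficient vectors and every $p\ge1$,
\[
\Big\|\sup_{\tau\in V}|S_\tau|\Big\|_{L_p}\lesssim\E\sup_{\tau\in V}|S_\tau|+\sup_{\tau\in V}\|S_\tau\|_{L_p}.
\]
\end{mylem}

\begin{mylem}[Sudakov minoration \cite{LT}]\label{lem:LT}
Let $q\ge2$. If $|V|\ge e^q$ and $\|S_\tau-S_{\tau'}\|_{L_q}\ge\delta$ for all distinct $\tau,\tau'\in V$, then $\E\sup_{\tau\in V}|S_\tau|\ge c\delta$.
\end{mylem}

\subsection{Deterministic Estimates}
\begin{mylem}[Lemma 3.3 in \cite{BL}]\label{lem:BL}
Let $Y$ be a real symmetric matrix whose rows have $\ell_1$ norm at most $D$. Suppose that $|\mathbf 1_I^\top Y\mathbf 1_J|\le s\sqrt{|I||J|}$ for all index sets $I,J$. Then $\|Y\|\le Cs\log(2+D/s)$ with a universal constant $C$.
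\end{mylem}

For $2<\gamma\le4$ put
\[
M:=2^{2/(\gamma-2)},\qquad \mu_\gamma:=\inf_{k=1,2,\dots}k\big(1+(k-1)M\big)^{1-\gamma/2}.
\]
Then $\mu_4=1/2$. For $\gamma<4$ the infimum is attained, and it is the first constant in \eqref{eq:kappa}.

\begin{mylem}\label{lem:Had}
Let $a,b$ be real matrices of the same size. Suppose that every row and every column of $b$ has Euclidean norm at most $\sigma$. Then
\begin{equation}\label{eq:Had1}
\|b\circ a\|\le\sigma\|a\circ a\|^{1/2}\le\sigma\Big(\sum_{i,j}a_{ij}^4\Big)^{1/4}.
\end{equation}
If $a$ is symmetric and $2<\gamma\le4$, then
\begin{equation}\label{eq:Had2}
\|b\circ a\|\le\sigma\Big(\mu_\gamma^{-1}\sum_{i\le j}|a_{ij}|^\gamma\Big)^{1/\gamma}.
\end{equation}
\end{mylem}

After \eqref{eq:Had1}, the proof reduces to an optimization problem that arises in Augeri's work on heavy-tailed Wigner matrices \cite{Augeri1}; see also \cite{GHN}. We include a direct solution.

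\begin{proof}
For unit vectors $x,y$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{i,j}b_{ij}a_{ij}x_iy_j\Big|^2\le\sum_{i,j}b_{ij}^2|x_iy_j|\cdot\sum_{i,j}a_{ij}^2|x_iy_j|\le\sigma^2\|a\circ a\|,
\]
where we used $2|x_iy_j|\le x_i^2+y_j^2$. Bounding $\|a\circ a\|$ by the Hilbert--Schmidt norm proves \eqref{eq:Had1}, and also \eqref{eq:Had2} for $\gamma=4$.

Let $\gamma<4$, and let $2m>2$ be the exponent conjugate to $\gamma/2$, so that $M=2^{2m-1}$. Apply H\"older's inequality to $x^\top(a\circ a)x$, and write $y_i=x_i^2$. This gives
\[
\|a\circ a\|^{\gamma/2}\le(\max F)^{\gamma/2-1}\sum_{i\le j}|a_{ij}|^\gamma,\qquad
F(y):=M\Big(\sum_iy_i^m\Big)^2-(M-1)\sum_iy_i^{2m},
\]
where the maximum is over probability vectors $y$. If $y$ is uniform on $k$ points, then $F(y)^{\gamma/2-1}=k^{-1}(1+(k-1)M)^{\gamma/2-1}\le\mu_\gamma^{-1}$. It therefore suffices to show that a maximizer $y$ is uniform on its support.

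Put $P=\sum y_i^m$ and $g(z)=MPz^{m-1}-(M-1)z^{2m-1}$. The Lagrange condition says that $g(y_i)$ is constant on the support of $y$. On $(0,\infty)$ the derivative $g'$ has a single zero, and it is positive before that zero and negative after it. So if $y$ is not uniform, it takes exactly two positive values $z_-<z_+$, and $g'(z_-)>0$.

If $y_i=y_j=z_-$ for some $i\ne j$, the second derivative of $F$ in the direction $e_i-e_j$ equals $4mg'(z_-)>0$, which is impossible. Hence, on its support, $y=(1,\dots,1,r)/(k+r)$ with $k\ge1$ ones and $0<r<1$. Along this family,
\[
\frac{dF}{dr}=\frac{2mk\,f(r)}{(k+r)^{2m+1}},\qquad f(r):=Mkr^{m-1}-Mr^m+r^{2m-1}-(Mk-M+1).
\]
We have $f(1)=0$ and
\[
r^{2-m}f'(r)=Mk(m-1)-Mmr+(2m-1)r^m.
\]
The right side is strictly decreasing on $[0,1]$, because $M>2m-1$. Thus $f'(r)\le0$ at a point $r\in(0,1)$ forces $f(r)>f(1)=0$. Every zero of $f$ in $(0,1)$ therefore has $f'>0$, and is a strict local minimum of $F$ along the family. This contradicts the maximality of $y$.
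\end{proof}

\section{Proof of Theorem \ref{thm:order}}

\begin{proof}[Proof of \textup{(a)}]
Let $\tau\in T$. By \eqref{eq:T} we have $\|\tau\|_2\lesssim\sigma_*$. By \eqref{eq:Had2} with exponent $4$ and duality, $\|\tau\|_{4/3}\lesssim\sigma$. H\"older's inequality then gives
\[
\|\tau\|_{\gamma/(\gamma-1)}\lesssim\sigma_*^{4/\gamma-1}\sigma^{2-4/\gamma}.
\]
Since $2<\gamma\le\alpha$, every vector $a$ in Lemma \ref{lem:GK} satisfies $\|a\|_\gamma\le p^{1/\gamma}$. Lemmas \ref{lem:GK} and \ref{lem:LS} therefore yield, for $p\ge2$,
\begin{equation}\label{eq:moment}
(\E\|X\|^p)^{1/p}\lesssim\E\|X\|+\min\big\{\sigma_*p^{1/2},\ \sigma_*^{4/\gamma-1}\sigma^{2-4/\gamma}p^{1/\gamma}\big\}.
\end{equation}
The minimum equals $\varphi^{-1}(p)$. Markov's inequality with $p=c\varphi(t)$ proves (a) when $c\varphi(t)\ge2$. Otherwise (a) is trivial for $C\ge e^2$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
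For $k\ge d$, take the direct sum of a $k\times k$ block with all coefficients $\sqrt{d/k}$ and a $1\times1$ block with coefficient $1$. Then $\sigma_*=1$ and $\sigma=\sqrt d$. Applying \eqref{eq:BvH} to each block gives $\E\|X\|\lesssim\sqrt d$.

Let $x$ be the constant unit vector on the first block. Testing Lemma \ref{lem:GK} on a constant matrix with entries $a>0$, we get
\[
\|x^\top Xx\|_{L_p}\ge ca\sqrt{dk}\qquad\text{if }p\ge\max\{2,k^2a^2,k^2a^\alpha\}.
\]
When $\alpha=\infty$, the condition involving $a^\alpha$ is replaced by $a\le1$. Put $t'=C_0t$ with $C_0=\max(2,2/c)$, and choose
\[
\begin{array}{llll}
k=d,&a=t'/d,&p=t'^2,&\text{if }t'\le d;\\
k=d,&a=t'/d,&p=d^{2-\alpha}t'^\alpha,&\text{if }t'>d\text{ and }\alpha\le4;\\
k=\lceil t'^2/d\rceil,&a=1,&p=k^2,&\text{if }t'>d\text{ and }\alpha>4.
\end{array}
\]
In each case $\|x^\top Xx\|_{L_p}\ge2t$ and $2\le p\lesssim\max\{t^2,d^{2-\gamma}t^\gamma\}=\varphi(t)$. The second bound in \eqref{eq:reg} completes the proof.
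\end{proof}

\section{Proof of Theorem \ref{thm:profile}}

\begin{proof}[Proof of \eqref{eq:free}]
Let $q=\varepsilon u+2$, and give $T$ the metric $\|S_\tau-S_{\tau'}\|_{L_q}$. By Lemma \ref{lem:LT}, for a large $C$ every $C\E\|X\|$-separated subset of $T$ has fewer than $e^q$ points. Take a maximal such subset $T_0$, and let $\pi(\tau)\in T_0$ be a point nearest to $\tau$. By \eqref{eq:reg}, or by monotonicity of moments if $u<q$,
\[
\sup_{\tau\in T}\|S_{\tau-\pi(\tau)}\|_{L_u}\lesssim\varepsilon^{-1/2}\E\|X\|.
\]
Also $\E\sup_{\tau\in T}|S_{\tau-\pi(\tau)}|\le2\E\|X\|$. By Lemma \ref{lem:LS} and Markov's inequality, outside an event of probability $e^{-u}$,
\[
\|X\|\le\max_{\tau\in T_0}S_\tau+C\varepsilon^{-1/2}\E\|X\|.
\]
By Lemma \ref{lem:Chernoff} and \eqref{eq:homog}, the maximum exceeds $(1+\varepsilon)R(u)$ with probability at most $e^qe^{-(1+\varepsilon)u}=e^2e^{-u}$. Finally, $1+e^2<9$.
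\end{proof}

To prove \eqref{eq:local}, we show that $X$ is a matrix of small norm plus a direct sum of small blocks. The blocks have random positions, but there are only $O(ne^{\varepsilon u})$ possible positions.

\begin{proof}[Proof of \eqref{eq:local}]
We may assume that $\sigma=1$. We may also assume that $\log n\le u$, since the bound is trivial otherwise. Put
\[
s:=C_0\sqrt{\varepsilon^{-1}\log u},
\]
where $C_0$ is a sufficiently large constant.

\emph{Step 1: Small coefficients.} Write $X=Y+Z$, where $Y$ contains the entries with $b_{ij}\ge u^{-1/2}$. By \eqref{eq:BvH} and \eqref{eq:moment}, $(\E\|Z\|^u)^{1/u}\lesssim1$. Hence $\|Z\|\le C$ outside an event of probability $e^{-u}$.

Each row of $Y$ has at most $u$ nonzero coefficients, and their sum is at most $\sqrt u$. Outside an event of probability $ne^{-u}$, all variables occurring in $Y$ are bounded in absolute value by $C\sqrt u$. Every row of $Y$ then has $\ell_1$ norm at most $Cu$.

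Let $G$ be the graph in which distinct $i,j$ are adjacent if $b_{ij}\ge u^{-1/2}$. Let $G^2$ join distinct vertices whose distance in $G$ is at most two. These graphs have degrees at most $u$ and $u^2$, respectively.

\emph{Step 2: Bad sets.} Call a nonempty vertex set $U$ \emph{bad} if it is connected in $G$ and there are sets $I,J$ with
\[
I\cup J=U,\qquad |\mathbf 1_I^\top Y\mathbf 1_J|>s\sqrt{|I||J|}.
\]
The quantity $\mathbf 1_I^\top Y\mathbf 1_J$ is a linear form in independent subgaussian variables. The sum of its squared coefficients is at most
\[
2\sum_{i\in I,\,j\in J}b_{ij}^2\le2\min(|I|,|J|).
\]
So a given pair $(I,J)$ satisfies the inequality with probability at most $2\exp(-cs^2\max(|I|,|J|))$. There are at most $3^{|U|}$ pairs, and $\max(|I|,|J|)\ge|U|/2$. Therefore
\begin{equation}\label{eq:bad}
\PP\{U\text{ is bad}\}\le e^{-2c_0s^2|U|},
\end{equation}
where $c_0>0$ does not depend on $C_0$ once $C_0$ is large. This event involves only the entries in $U\times U$. Hence disjoint sets are bad independently.

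Let $W$ be the union of a maximal family of pairwise disjoint bad sets. Let $Y_0$ be obtained from $Y$ by setting the rows and columns in $W$ to zero. Given $I,J\subset W^c$, split $I\cup J$ into its $G$-components $U_l$. By maximality none of them is bad, so
\[
|\mathbf 1_I^\top Y\mathbf 1_J|\le s\sum_l\sqrt{|I\cap U_l|\,|J\cap U_l|}\le s\sqrt{|I||J|}.
\]
Outside the exceptional events of Step 1, Lemma \ref{lem:BL} now gives
\begin{equation}\label{eq:Y0}
\|Y_0\|\lesssim s\log u.
\end{equation}

\emph{Step 3: Clusters are small.} Call the $G^2$-components of $W$ \emph{clusters}. Each cluster is a disjoint union of bad sets.

A graph with $n$ vertices and degrees at most $\Delta$ has at most $n(e\Delta)^k$ connected sets of size $k$. So there are at most $n(eu^2)^k$ possible clusters of size $k$. Each has at most $(u+1)^k$ partitions into $G$-connected sets. Indeed, such a partition is determined by a rooted spanning forest, in which every vertex either is a root or selects a neighbour as its parent.

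By \eqref{eq:bad} and independence, a cluster of size $k$ exists with probability at most
\[
n\big(eu^2(u+1)\big)^ke^{-2c_0s^2k}\le ne^{-c_0s^2k}.
\]
Put $k_0:=u/(c_0s^2)$. Summing over $k>k_0$, we see that outside an event of probability $2ne^{-u}$ all clusters belong to the deterministic family
\[
\mathcal K:=\{K:\ K\text{ is connected in }G^2,\ 1\le|K|\le k_0\}.
\]
For large $C_0$ we have $k_0\log(eu^2)\le\varepsilon u$. Hence $k_0\le u$ and $|\mathcal K|\le2ne^{\varepsilon u}$.

\emph{Step 4: The blocks.} For a vertex set $K$, let $Y^K$ retain the entries of $Y$ with at least one index in $K$. This matrix is supported on $K$ together with its $G$-neighbours. Distinct clusters are at distance at least three in $G$, so these supports are disjoint. Thus $Y-Y_0$ is the direct sum of the matrices $Y^K$ over the clusters. Outside the exceptional event of Step 3,
\begin{equation}\label{eq:blocks}
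\|Y-Y_0\|\le\max_{K\in\mathcal K}\|Y^K\|,
\end{equation}
where an empty maximum is zero.

Fix $K\in\mathcal K$. Then $Y^K$ is a structured random matrix on at most $u(u+1)$ indices, so \eqref{eq:BvH} gives $\E\|Y^K\|\lesssim\sqrt{\log u}$. Setting coefficients of $b$ to zero does not increase $R$, because $\Lambda^*\ge0=\Lambda^*(0)$. Applying \eqref{eq:free} with $(1+\varepsilon)u$ in place of $u$, and then \eqref{eq:homog}, we get
\[
\PP\big\{\|Y^K\|>(1+\varepsilon)^2R(u)+Cs\big\}\le9e^{-(1+\varepsilon)u}.
\]
The union of these events over $\mathcal K$ has probability at most $18ne^{-u}$. Together with Step 1, \eqref{eq:Y0} and \eqref{eq:blocks}, this shows that
\[
\|X\|\le(1+\varepsilon)^2R(u)+Cs\log u
\]
outside an event of probability $Cne^{-u}$. It remains to replace $\varepsilon$ by $\varepsilon/3$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
Choose $\tau\in T$ and $a$ with $\langle\tau,a\rangle=R(u)$ and $\sum\Lambda^*(a_{ij})\le u$. Each number $(1-\varepsilon)a_{ij}$ lies in the interior of the convex hull of the support of $\xi$. We can therefore tilt the law of $\xi_{ij}$ exponentially so that its mean becomes $(1-\varepsilon)a_{ij}$. The resulting product measure $\mathsf Q$ has relative entropy
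\[
H(\mathsf Q\,|\,\PP)=\sum_{i\le j}\Lambda^*((1-\varepsilon)a_{ij})\le(1-\varepsilon)u.
\]
Under $\mathsf Q$, the variable $S_\tau$ has mean $(1-\varepsilon)R(u)$ and variance at most $2\sigma_*^2\sup\Lambda''$. By Chebyshev's inequality, the event $\Omega$ in \eqref{eq:lower} has $\mathsf Q(\Omega)\ge1-\varepsilon$. The entropy inequality
\[
\mathsf Q(\Omega)\log(1/\PP(\Omega))\le H(\mathsf Q\,|\,\PP)+\log2
\]
now gives $\PP(\Omega)\ge e^{-u}/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of \textup{(a)}]
We claim that, uniformly over all profiles,
\begin{equation}\label{eq:Rbound}
R(u)\le(1+o(1))\,\sigma(u/\kappa)^{1/\gamma},\qquad u\to\infty.
\end{equation}

Let $\alpha\ge4$. Then $\E e^{A\xi^4}<\infty$ for some $A>0$, so \eqref{eq:Lstar} gives $\kappa>0$. Also $\kappa<\infty$, since $\Lambda^*$ is finite near zero. By definition $\Lambda^*(a)\ge2\kappa a^4$, and \eqref{eq:Had2} yields
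\begin{equation}\label{eq:R4}
R(u)\le\sigma(u/\kappa)^{1/4}\qquad\text{for all }u>0.
\end{equation}

Let $\alpha<4$, so that $\kappa=\mu_\alpha\in(0,\infty)$, and fix $\delta\in(0,1)$. By the tail assumption, $\E e^{A|\xi|^\alpha}<\infty$ for every $A<1$. By \eqref{eq:Lstar} there are $a_\delta,c_\delta>0$ such that
\[
\Lambda^*(a)\ge(1-\delta)|a|^\alpha\quad(|a|>a_\delta),\qquad \Lambda^*(a)\ge c_\delta a^4\quad(|a|\le a_\delta).
\]
Split a matrix $a$ in the definition of $R(u)$ according to these two cases. Applying \eqref{eq:Had2} to the two parts, with exponents $\alpha$ and $4$, gives
\[
R(u)\le\sigma\Big(\frac u{(1-\delta)\kappa}\Big)^{1/\alpha}+\sigma\Big(\frac{2u}{c_\delta}\Big)^{1/4}.
\]
The second term is of lower order and $\delta$ is arbitrary, so \eqref{eq:Rbound} follows.

Now take $u=(\kappa-\varepsilon)t^\gamma$, and apply \eqref{eq:free} and \eqref{eq:local} with a sufficiently small fixed number in place of their $\varepsilon$. By \eqref{eq:Rbound} and $(\log u)^{3/2}=o(t)$, both inequalities of (a) hold for $t\ge t_0$, where $t_0$ does not depend on the profile. For $t<t_0$ they hold after increasing $C$.
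\end{proof}

\begin{proof}[Proof of \textup{(b)}]
In both examples below, $x$ is the constant unit vector in $\mathbb R^k$.

Let $\alpha\ge4$. Choose $a\ne0$ with $\Lambda^*(a)/(2a^4)<\kappa+\varepsilon$. Replacing $\xi$ by $-\xi$ if necessary, we may assume $a>0$. Put $k=\lceil t^2/a^2\rceil+1$ and
\[
b_{ij}=(k-1)^{-1/2}\mathbb I_{i\ne j},\qquad i,j\le k.
\]
Then $\sigma=1$, and $\E\|X\|\lesssim1$ by \eqref{eq:BvH}. We have $x^\top Xx=\sqrt{k-1}\,\bar\xi$, where $\bar\xi$ is the average of the $\binom k2$ off-diagonal variables. By Cram\'er's theorem, for large $t$,
\[
\PP\{\|X\|\ge t\}\ge\PP\{\bar\xi\ge a\}=\exp\Big(-\binom k2(\Lambda^*(a)+o(1))\Big)\ge e^{-(\kappa+\varepsilon)t^4}.
\]

Let $\alpha<4$, and let $k$ attain the minimum in \eqref{eq:kappa}. With $M=2^{2/(\alpha-2)}$ and $D=1+(k-1)M$, define a $k\times k$ profile by
\[
b_{ii}^2=1/D,\qquad b_{ij}^2=M/D\quad(i\ne j).
\]
It does not depend on $t$, and all its rows have norm one. If $\xi_{ij}\ge tb_{ij}$ for all $i\le j$, then $x^\top Xx\ge t$. By symmetry and the tail assumption, this event has probability $\exp(-(1+o(1))t^\alpha\sum_{i\le j}b_{ij}^\alpha)$. Since $M^{\alpha/2}=2M$,
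\[
\sum_{i\le j}b_{ij}^\alpha=D^{-\alpha/2}\big(k+k(k-1)M\big)=kD^{1-\alpha/2}=\kappa.\qedhere
\]
\end{proof}

\section{Application: The constant in Seginer's inequality}\label{sec:app}

Let $\mathcal S_n$ be the supremum of $\E\|X\|/\sigma$ over symmetric $n\times n$ profiles. Seginer considered matrices $A=(b_{ij}\xi_{ij})$ in which all entries are independent. For these, let $\sigma$ be the largest Euclidean norm of a row or column of $b$, and let $\mathcal S_n'$ be the supremum of $\E\|A\|/\sigma$ over $n\times n$ profiles.

\begin{mytheo}\label{thm:Seginer}
Under the assumptions of Theorem \ref{thm:sharp}, as $n\to\infty$,
\[
\mathcal S_n=(1+o(1))\Big(\frac{\log n}\kappa\Big)^{1/\gamma},\qquad
\mathcal S_n'=(1+o(1))\Big(\frac{\log n}{\kappa'}\Big)^{1/\gamma},
\]
where $\kappa'=1$ if $\alpha<4$ and $\kappa'=2\kappa$ if $\alpha\ge4$. If $\alpha\ge4$ and $n\ge16$, each supremum exceeds its main term by at most $C(\log n)^{1/12}\log\log n$.
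\end{mytheo}

\begin{proof}
Let $n\ge16$ and $L=\log n$. Apply \eqref{eq:local} with $u=L+v$, $v\ge0$. We have $R(u)\le(1+v/L)R(L)$ by \eqref{eq:homog}, and $\log u\le(1+v)\log L$. Integrating the tail bound $Ce^{-v}$ gives, for every profile,
\begin{equation}\label{eq:mean}
\E\|X\|\le(1+\varepsilon+C/L)R(L)+C\varepsilon^{-1/2}\sigma(\log L)^{3/2}.
\end{equation}
Take $\varepsilon=\frac15L^{-1/6}\log L\le\frac12$. The upper bounds for $\mathcal S_n$ follow from \eqref{eq:Rbound} and \eqref{eq:R4}.

For the lower bound, fix a small $\delta>0$ and put $t=((1-\delta)L/(\kappa+\delta))^{1/\gamma}$. Theorem \ref{thm:sharp}(b) provides a block of size $k=O(L)$, with $\sigma=1$, whose norm is at least $t$ with probability at least $n^{\delta-1}$. Place $\lfloor n/k\rfloor$ copies of it along the diagonal. By independence $\PP\{\|X\|\ge t\}\to1$, so $\mathcal S_n\ge(1-o(1))t$. Now let $\delta\to0$.

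For $\mathcal S_n'$, apply \eqref{eq:mean} to the symmetric matrix
\[
\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},
\]
which has size $2n$ and norm $\|A\|$. Here $R(u)$ is the maximum of $\|b\circ a\|$ over all $n\times n$ matrices $a$ with $\sum_{i,j}\Lambda^*(a_{ij})\le u$. By \eqref{eq:Had1}, $\|b\circ a\|\le\sigma(\sum_{i,j}|a_{ij}|^r)^{1/r}$ for $2<r\le4$. Using this in place of \eqref{eq:Had2}, we obtain \eqref{eq:Rbound} and \eqref{eq:R4} with $\kappa'$ in place of $\kappa$. The upper bounds follow.

For the lower bound we again use independent blocks. If $\alpha<4$, take $1\times1$ blocks. If $\alpha\ge4$, choose $a$ as in the proof of Theorem \ref{thm:sharp}(b), and take $k\times k$ blocks with coefficients $k^{-1/2}$, where $k=\lceil t^2/a^2\rceil$. By Cram\'er's theorem, such a block has norm at least $t$ with probability at least $\exp(-(1+o(1))t^4\Lambda^*(a)/a^4)$. We conclude as before.
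\end{proof}

For Rademacher variables, $\Lambda^*(a)=\frac12[(1+a)\log(1+a)+(1-a)\log(1-a)]$ on $[-1,1]$, and $\Lambda^*=\infty$ elsewhere.

\begin{mycor}
For $n\times n$ matrices with independent Rademacher variables,
\[
\lim_{n\to\infty}\frac{\mathcal S_n'}{(\log n)^{1/4}}
=\max_{0<a\le1}\Big(\frac{2a^4}{(1+a)\log(1+a)+(1-a)\log(1-a)}\Big)^{1/4}\approx1.0977.
\]
For symmetric matrices the limit is larger by the factor $2^{1/4}$.
\end{mycor}

Seginer's example relies on a block in which all signs are positive. This corresponds to $a=1$ and gives $(\log2)^{-1/4}\approx1.0960$. It is not optimal, because $\Lambda^*$ has infinite slope at $1$. The maximum is attained at $a\approx0.9906$, by a slightly larger block in which about $0.47\%$ of the signs are negative.

\section{Discussion}

The two cases of \eqref{eq:kappa} reflect different mechanisms. For $2<\alpha<4$, the extremal deviation comes from very large entries in a block of fixed size $k$, and only the tail of $\xi$ matters. Differentiating in $k$ shows that the optimal size is within one of $2(1-2^{-2/(\alpha-2)})/(4-\alpha)$, so it grows like $1/(4-\alpha)$ as $\alpha\uparrow4$. For $\alpha>4$, the block has size of order $t^2$ and its entries are shifted by a bounded amount. The constant then depends on the whole law of $\xi$.

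The estimate $\PP\{s_n(A)\le c_1\sqrt N\}\le\exp(-c_2N^{\alpha/2})$ for the smallest singular value of an $N\times n$ matrix, deduced from \eqref{eq:DS} in \cite[Theorem 4.1]{DS}, also requires $\alpha\le2$. For symmetric Weibull entries, the first column has norm at most $c_1\sqrt N$ with probability at least $(1-e^{-c_1^\alpha})^N$.

We have not determined the second-order term in Theorem \ref{thm:Seginer}. In particular, we do not know whether the error $(\log n)^{1/12}\log\log n$ can be replaced by a constant.

\end{document}
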